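\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fro}[1]{\left\|#1\right\|_F}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Synchronization over Lie groups via compactification: a trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synchronization problem over a non-compact group can be passed to a solver for rotations once the group is mapped into $\U(N)$ by an approximate homomorphism that keeps distant points apart. Group contraction gives such maps for Cartan motion groups. We determine which connected Lie groups admit them. On a large ball of radius $R$, and at a small relative Frobenius error $\varepsilon$, the least possible $N$ is at most polynomial in $R/\varepsilon$ for groups of polynomial growth, is $\exp(\Theta(R/\varepsilon^2))$ for amenable groups of exponential growth, and is infinite for non-amenable groups. The last case follows from a dimension-free rigidity theorem: on any ball of a non-compact simple Lie group, a measurable unitary map differs from the trivial representation by at most a constant times its homomorphism defect. We then derive recovery guarantees, and obstructions for general edgewise reductions to compact synchronization.
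\end{abstract}

\section{Introduction}

In synchronization over a group $G$, one is given noisy values $g_{ij}$ of some of the ratios $g_ig_j^{-1}$ and must recover $g_1,\dots,g_n$ up to a common right factor. When $G$ is a compact Lie group, a faithful unitary representation turns the data into a Hermitian matrix, to which spectral and semidefinite methods apply \cite{Singer}. Many groups of interest have no such representation. Examples are the rigid motions, the similarities, and the affine and projective transformations.

\"Ozye\c{s}il, Sharon and Singer \cite{OSS} proposed to \emph{compactify} the problem. Each measurement is sent to a compact group by an invertible approximate homomorphism, the compact problem is solved, and the solution is mapped back. For Cartan motion groups they obtain such maps from group contraction. The contraction with parameter $\lambda$ shrinks translations by $\lambda^{-1}$ and violates the group law by only $O(\lambda^{-2})$ in the Frobenius norm. Their paper closes by suggesting that compactification be tried on general Lie groups.

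We determine how far this program can go. The relevant quantity is the ratio $\varepsilon$ between the error in the group law and the distance at which the map keeps well separated points. Contractions achieve every $\varepsilon>0$ in a fixed dimension. For a general connected Lie group we allow every measurable map, defined only on a ball, into a unitary group of any dimension $N$, and we ask for the least $N$.

There are three cases (Theorem~\ref{thm:main}). Groups of polynomial growth, such as the Galilei group and all nilpotent groups, can be compactified in polynomial dimension. Amenable groups of exponential growth, such as the similarity groups, can also be compactified, but $\log N$ must be of order $R/\varepsilon^2$ on a ball of radius $R$, and this order is attained. All remaining groups, including $\mathrm{SL}(d,\R)$ and the Lorentz group, cannot be compactified in any dimension. In particular, a connected Lie group can be compactified if and only if it is amenable.

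The two lower bounds are the main part of the work. Their difficulty is that, as $N$ grows, a map can spread its oscillation over arbitrarily many scales, so that each scale carries less than the permitted error. One cannot differentiate such a map and argue in the Lie algebra. For groups of exponential growth we show that only $O(\log N)$ scales can be used. For semisimple groups we collect the oscillation from all scales into one measure on the directions in the dual of the Lie algebra. The approximate group law forces this measure to be invariant under the coadjoint action, and no such measure exists.

Our lower bounds concern reductions that encode each measurement separately as a unitary matrix. They do not restrict methods that work in the non-compact group itself, such as \cite{SESync,ZZS,FAST}.

Section~\ref{sec:background} reviews related work and lists the results we use. Section~\ref{sec:compact} states and proves the trichotomy, and Section~\ref{sec:sync} gives its consequences for synchronization. Two proofs are deferred to Appendix~\ref{app}.

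\section{Approximate homomorphisms of groups -- background}\label{sec:background}

\subsection{Approximate unitary representations: a short survey}

A non-compact connected simple Lie group has no nontrivial continuous unitary representation of finite dimension, or even in a finite von Neumann algebra \cite{vNW,SvN}. Theorem~\ref{thm:rigid} below is a local and stable form of the finite dimensional statement, uniform in the dimension.

Approximate representations have mostly been studied in two settings. In the first, the group law is assumed to hold approximately on all of $G\times G$. See \cite{Kazhdan,Shtern,BOT} for the operator norm and \cite{PT,GH,DOT} for the Hilbert--Schmidt norm. This assumption is too strong here, since the defect of a contraction is small only on bounded sets.

In the second setting the group law is tested on a finite set. This leads to hyperlinear groups and their profiles \cite{SV,Slofstra}. Douglas and Mghirbi \cite{DM} recently constructed a finitely presented amenable group that requires $\log N\ge\varepsilon^{-2}/\operatorname{polylog}(1/\varepsilon)$. Finite sets are too small for our purpose, since measurements vary continuously. They also miss the obstruction we find: every finitely generated subgroup of $\mathrm{SL}(2,\R)$ is residually finite, so finite subsets can be represented without error.

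Bowen and Burton \cite{BB} approximate locally compact groups by spaces of finite volume. In their sense semisimple groups are sofic and the $ax+b$ group is not. For approximation by matrices both answers are reversed. The closest positive result is Bekka's theorem \cite{Bekka} that representations of amenable groups have almost invariant projections of finite rank, which builds on Connes \cite{Connes}. Our upper bounds are a quantitative version of that argument. To our knowledge the lower bounds are new.

\subsection{An overview of growth and amenability}

Throughout, $G$ is a non-compact connected Lie group of dimension $m$, with Lie algebra $\g$. We fix an inner product on $\g$, the resulting left-invariant distance $d$, and a left Haar measure. Write $|g|=d(e,g)$ and $B_R=\{g:|g|\le R\}$. Let $v(R)$ be the volume of $B_R$, and let $\Lambda(R)=\sup_{x\in B_R}\|\Ad_x\|$, so that $|xgx^{-1}|\le\Lambda(|x|)|g|$. The left regular representation is $L_gf(x)=f(g^{-1}x)$. Positive constants $c,C$ depend only on $G$ and the inner product unless stated otherwise. They never depend on $N$. We use three known facts.

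\begin{itemize}
\item[(G1)] $G$ is amenable if and only if a Levi subalgebra of $\g$ is compact \cite[Chapter 3]{Paterson}. Every non-compact simple real Lie algebra contains $\mathfrak{sl}(2,\R)$. Hence so does $\g$ when $G$ is non-amenable.
\item[(G2)] The growth of $v$ is either polynomial or exponential. It is polynomial if and only if all eigenvalues of all $\ad_X$ are purely imaginary, or equivalently all eigenvalues of all $\Ad_x$ have modulus one. In that case $G$ is amenable \cite{Guivarch,Jenkins}.
\item[(G3)] If $G$ is amenable, then for every $T\ge1$ there is a unit vector $\psi\in L^2(G)$, supported in $B_T$, with $\|L_g\psi-\psi\|_2\le C/T$ for all $g\in B_1$ \cite[Theorem 9]{Tessera}.
\end{itemize}

For $T\ge1$ we always have $v(T),\Lambda(T)\le e^{CT}$. Under polynomial growth we also have $\Lambda(T)\le CT^m$. To see this, put $\Ad(G)$ in block triangular form over $\C$ with irreducible diagonal blocks. These blocks have bounded traces, so by Burnside's theorem they form bounded groups and may be taken unitary. A product of $\lceil T\rceil$ matrices from $\Ad(B_1)$ then has norm at most $CT^m$.

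We write $\fro{\cdot}$ for the unnormalized Frobenius, or Hilbert--Schmidt, norm. For operators, $A=B+O(\delta)$ means $\fro{A-B}\le C\delta$. With $|A|=(A^*A)^{1/2}$, the Araki--Yamagami inequality \cite{AY} states that
\begin{equation}\label{eq:AY}
\fro{\,|A|-|B|\,}\le\sqrt2\fro{A-B}.
\end{equation}
Finally, let $V$ be an isometry defined on an $N$-dimensional space, and let $Q$ be an orthogonal projection of rank at least $N$. Then $QV=J|QV|$ for an isometry $J$ into the range of $Q$, and
\begin{equation}\label{eq:polar}
\fro{J-V}\le2\fro{(I-Q)V}.
\end{equation}
Indeed, if $\sigma_i\le1$ are the singular values of $QV$, then $\fro{J-QV}^2=\sum(1-\sigma_i)^2\le\sum(1-\sigma_i^2)=\fro{(I-Q)V}^2$.

\section{Compactification of connected Lie groups}\label{sec:compact}

\subsection{Defect, separation and the trichotomy}

For a Borel map $\Psi\colon B_{2R}\to\U(N)$ and $0<r\le R$, define the \emph{defect} and the \emph{separation} by
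\begin{align*}
\df_R(\Psi)&=\sup\{\fro{\Psi(gh)-\Psi(g)\Psi(h)}: g,h\in B_R\},\\
\sep_{r,R}(\Psi)&=\inf\{\fro{\Psi(g)-\Psi(h)}: g,h\in B_R,\ d(g,h)\ge r\}.
\end{align*}
A small defect alone is of no use, as any map with values near $I$ has one. Mapping back with accuracy $r$ requires errors below the separation. We therefore call $\Psi$ an \emph{$\varepsilon$-compactification} if
\[
\sep_{r,R}(\Psi)>0\qquad\text{and}\qquad\df_R(\Psi)\le\varepsilon\,\sep_{r,R}(\Psi).
\]
Let $N_G(\varepsilon;r,R)$ be the least dimension of an $\varepsilon$-compactification, or $\infty$ if there is none. Normalizing the norm does not change this definition. Replacing $\U(N)$ by $\mathrm{SO}(N)$ changes $N_G$ by at most a factor of two.

\begin{example}[Cartan motion groups]
Let $G=K\ltimes V$ and $\Psi_\lambda(k,w)=\exp(w/\lambda)k$. For fixed $r$ and $R$ the defect is $O(\lambda^{-2})$ \cite[Proposition 3.1]{OSS}. The separation is at least a constant times $\lambda^{-1}$, because $(k,w)\mapsto\exp(w)k$ is bi-Lipschitz for small $w$. Thus $N_G$ is bounded. For rigid motions of $\R^d$ it is at most $d+1$.
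\end{example}

\begin{theorem}\label{thm:main}
For every non-compact connected Lie group $G$ there are positive constants $c,C,\varepsilon_0,R_0$ such that the following holds for all $0<r\le1$, $R\ge R_0$ and $0<\varepsilon\le\varepsilon_0$.
\begin{itemize}
\item[(i)] If $G$ has polynomial growth, then $N_G(\varepsilon;r,R)\le\big(R/(r\varepsilon)\big)^C$.
\item[(ii)] If $G$ is amenable and has exponential growth, then
\[
\exp(cR/\varepsilon^2)\le N_G(\varepsilon;r,R)\le r^{-m}\exp(CR/\varepsilon^2).
\]
\item[(iii)] If $G$ is not amenable, then $N_G(\varepsilon;r,R)=\infty$.
\end{itemize}
\end{theorem}

\begin{example}[Transformations of Euclidean space]
Consider orientation preserving transformations of $\R^d$, $d\ge2$. The rigid motions belong to case (i). Adding a scale factor gives the similarity group, which belongs to case (ii). Adding shears gives the affine group, which belongs to case (iii).
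\end{example}

The bounded dimension of contractions does not extend to all of case (i).

\begin{prop}\label{prop:heis}
For the simply connected five-dimensional Heisenberg group, $N_G(\varepsilon;r,R)\ge c\,\varepsilon^{-2}$ for all $r\le1$, all large $R$ and all small $\varepsilon$.
\end{prop}

This is proved in Appendix~\ref{app:heis}. The next three subsections prove Theorem~\ref{thm:main}. We will often use the following consequences of $\df_R(\Psi)\le\delta$. First, $\fro{\Psi(e)-I}\le\delta$. Second, for $g,h\in B_R$,
\begin{align}
\fro{\Psi(gh)-I}&\le\fro{\Psi(g)-I}+\fro{\Psi(h)-I}+\delta,\label{eq:subadd}\\
\fro{\Psi(g)\Psi(h)\Psi(g)^*-\Psi(ghg^{-1})}&\le2\delta\qquad\text{if }ghg^{-1}\in B_R.\label{eq:conj}
\end{align}
For \eqref{eq:conj}, compare both $\Psi(g)\Psi(h)$ and $\Psi(ghg^{-1})\Psi(g)$ with $\Psi(gh)$.

\subsection{The amenable case}

We compress a multiple of the regular representation to an almost invariant subspace.

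\begin{prop}\label{prop:upper}
Let $G$ be amenable, $0<r\le1\le R$ and $0<\varepsilon\le1$. There is an $\varepsilon$-compactification with $\sep_{r,R}(\Psi)\ge\sqrt{N/2}$ and
\[
N\le C\varepsilon^{-2m-4}\,v(T+1)\big(\Lambda(T)/r\big)^m,\qquad T=CR/\varepsilon^2 .
\]
\end{prop}

\begin{proof}
Let $\eta=c_0\varepsilon^2$, with a small $c_0$ chosen at the end. Let $T$ be a large constant times $R/\eta$. By (G3) there is a unit vector $\psi$ supported in $B_T$ with $\|L_g\psi-\psi\|_2\le\eta$ for all $g\in B_{2R}$.

Put $s=r/(2\Lambda(T))$. Let $k$ be the function $(s-|y|)_+$, normalized in $L^2(G)$, and let $k_x=L_xk$. Since $v(2s)\le Cv(s/2)$, we have $\|k_x-k_y\|_2\le Cd(x,y)/s$. Define an operator on $L^2(G)$ by
\[
(A_\psi f)(x)=\psi(x)\langle f,k_x\rangle .
\]
The map $\psi\mapsto A_\psi$ is a linear isometry into the Hilbert--Schmidt operators, and $L_gA_\psi L_g^*=A_{L_g\psi}$. So $S_0=|A_\psi|$ has $\fro{S_0}=1$, and \eqref{eq:AY} gives
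\begin{equation}\label{eq:S0inv}
L_gS_0L_g^*=S_0+O(\eta),\qquad g\in B_{2R}.
\end{equation}
If $d(g,h)\ge r$ and $x\in B_T$, then $d(gx,hx)=|x^{-1}g^{-1}hx|\ge2s$, so $k_{gx}\perp k_{hx}$. For such $g,h$,
\begin{equation}\label{eq:S0sep}
\fro{(L_g-L_h)S_0}^2=\int|\psi(x)|^2\,\|k_{gx}-k_{hx}\|_2^2\,dx=2 .
\end{equation}

A maximal $\eta s$-separated subset of $B_T$ has $n\le Cv(T+1)(\eta s)^{-m}$ points. In the definition of $A_\psi$, replace $k_x$ by $k_{x'}$, where $x'$ is a nearest such point. This changes $A_\psi$ by $O(\eta)$ and makes its rank at most $n$. Put $M=\lceil n/\eta^2\rceil$ and round the squared singular values down to multiples of $1/M$. This costs at most $\sqrt{n/M}\le\eta$. By \eqref{eq:AY}, the absolute value $S$ of the resulting operator satisfies $S=S_0+O(\eta)$, and $MS^2$ has integer eigenvalues.

For $j\ge1$ let $P_j$ be the spectral projection of $MS^2$ for $[j,\infty)$, so that $\sum_jP_j=MS^2$. Let $P=\bigoplus_jP_j$ and $\pi(g)=\bigoplus_jL_g$. Then $N=\rank P=M\fro{S}^2\le2M$. If $(e_a)$ is an orthonormal eigenbasis of $S$ with eigenvalues $\sigma_a$, the Cauchy--Schwarz inequality gives, as in \cite{Connes},
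\begin{align*}
\fro{\pi(g)P\pi(g)^*-P}^2&=M\sum_{a,b}|\sigma_a^2-\sigma_b^2|\,|\langle e_a,L_ge_b\rangle|^2\\
&\le M\fro{L_gSL_g^*-S}\fro{L_gSL_g^*+S}.
\end{align*}
By \eqref{eq:S0inv} this is at most $CM\eta$ for $g\in B_{2R}$. The same bound follows for $\fro{(I-P)\pi(g)P}^2$.

Let $\Psi(g)$ be a unitary polar factor of $P\pi(g)P$ on the range of $P$, chosen as a Borel function of $g$. By \eqref{eq:polar}, $\Psi(g)P=\pi(g)P+O(\sqrt{M\eta})$ on $B_{2R}$. Since $\pi$ is a representation, $\df_R(\Psi)\le C\sqrt{M\eta}$. Moreover $\fro{(\pi(g)-\pi(h))P}=\sqrt M\fro{(L_g-L_h)S}$, so \eqref{eq:S0sep} gives
\[
\sep_{r,R}(\Psi)\ge\sqrt M\,(\sqrt2-C\sqrt\eta).
\]
For small $c_0$ the separation is at least $\sqrt M\ge\sqrt{N/2}$ and the defect is at most $\varepsilon\sqrt M$. The dimension bound follows from $N\le2M$.
\end{proof}

The bounds on $v$ and $\Lambda$ from Section~\ref{sec:background} now give both upper bounds in Theorem~\ref{thm:main}.

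\subsection{The semisimple case}

The following theorem holds on balls of any radius. It assumes neither continuity of the map nor smallness of the defect.

\begin{theorem}\label{thm:rigid}
Suppose that $\g$ is semisimple without compact factors, and let $R>0$. There is a constant $C=C(G,R)$ such that for every $N$ and every Borel map $\Psi\colon B_{2R}\to\U(N)$,
\[
\sup_{g\in B_R}\fro{\Psi(g)-I}\le C\,\df_R(\Psi).
\]
\end{theorem}

The classical argument for exact representations conjugates a unipotent element toward $e$ and then uses continuity. This cannot suffice here, because it also applies to the $ax+b$ group, which Proposition~\ref{prop:upper} compactifies. We use it only to show that a counterexample must oscillate. We then apply the microlocal defect measures of G\'erard and Tartar \cite{Gerard,Tartar}, in a form that permits varying target spaces, and finish with Furstenberg's argument on invariant measures \cite{Furstenberg}.

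\begin{proof}
Suppose the claim fails. Then there are maps $\Psi_n\colon B_{2R}\to\U(N_n)$ with
\[
M_n:=\sup_{B_R}\fro{\Psi_n-I}>n\,\df_R(\Psi_n).
\]
Put $u_n=(\Psi_n-I)/M_n$ on $B_R$ and $u_n=0$ elsewhere. Whenever $g,h,gh\in B_R$,
\begin{equation}\label{eq:cocycle}
u_n(gh)=\Psi_n(g)u_n(h)+u_n(g)+O(1/n)=u_n(g)\Psi_n(h)+u_n(h)+O(1/n).
\end{equation}
Constants in this proof may depend on $R$.

\medskip\noindent\emph{Step 1: there are $h_n\to e$ with $\fro{u_n(h_n)}\ge c$ for large $n$.}
Consider the elements $Y\in\g$ such that $[H,Y]=-Y$ for some $H\in\g$. Their span is $\Ad$-invariant, so it is an ideal. It meets every simple factor nontrivially by (G1), so it equals $\g$. Choose a basis $Y_1,\dots,Y_m$ of such elements, of unit length, with corresponding $H_1,\dots,H_m$.

The products $\exp(t_1Y_1)\cdots\exp(t_mY_m)$ with $|t_i|\le R/m$ cover a ball $B_\varrho$ with $0<\varrho\le R$. By subdividing a geodesic, each element of $B_R$ is a product of $\lceil R/\varrho\rceil$ elements of $B_\varrho$, with all partial products in $B_R$. Since $\sup\fro{u_n}=1$, inequality \eqref{eq:subadd} shows that for large $n$ there are $i$ and $|t|\le R/m$ with $\fro{u_n(\exp tY_i)}\ge2c$.

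Fix $a>0$ with $\exp(aH_i)\in B_R$ for all $i$. Conjugation by $\exp(aH_i)$ replaces $t$ by $e^{-a}t$. By \eqref{eq:conj} it changes $\fro{u_n}$ by at most $2/n$. Conjugating $\lfloor\sqrt n\rfloor$ times produces $h_n$.

\medskip\noindent\emph{Step 2: a nonzero singular functional.}
Regard $u_n$ as a vector in $L^2(G)\otimes\C^{N_n\times N_n}$. These vectors have bounded norms. Operators on $L^2(G)$ act on the first factor. Taking all limits in $n$ along a fixed free ultrafilter, define a positive functional on the bounded operators of $L^2(G)$ by
\[
\omega(A)=\lim_n\langle Au_n,u_n\rangle .
\]
Call a functional \emph{normal} if it has the form $A\mapsto\tr(\rho A)$ with $\rho$ of trace class. A normal functional that vanishes on compact operators is zero. On compact operators, $\omega$ is given by a positive trace class operator $\rho$. Set
\[
\omega_s(A)=\omega(A)-\tr(\rho A).
\]
Then $\omega_s$ vanishes on compact operators. It is also positive. Indeed, let $\Pi_k$ be projections of finite rank increasing to $I$. For $A\ge0$ we have $\tr(\rho A)=\lim_k\omega(A^{1/2}\Pi_kA^{1/2})\le\omega(A)$.

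Let $K=B_{R/4}$, and identify functions with multiplication operators. We claim that $\omega_s(1_K)>0$. Otherwise $\omega_s(1_K(I-\Pi_k)1_K)=0$ by positivity, and so
\[
\lim_n\|(I-\Pi_k)1_Ku_n\|^2=\tr\big(\rho\,1_K(I-\Pi_k)1_K\big)\longrightarrow0\qquad(k\to\infty).
\]
For each fixed $k$, the operator norm of $(L_{h_n}^{-1}-I)\Pi_k$ tends to zero. Hence $\lim_n\|(L_{h_n}^{-1}-I)1_Ku_n\|=0$. But for $x\in B_{R/8}$ and large $n$, the value of this function at $x$ is, by \eqref{eq:cocycle},
\[
u_n(h_nx)-u_n(x)=u_n(h_n)\Psi_n(x)+O(1/n).
\]
This has norm at least $c/2$, a contradiction.

\medskip\noindent\emph{Step 3: invariance under left and right translations.}
Let $\Omega=\{x:|x|<R/2\}$ and $g\in\Omega$. Let $\tau f(x)$ be either $f(gx)$ or $f(xg)$. In both cases $\tau$ is unitary, since $G$ is unimodular. By \eqref{eq:cocycle},
\[
1_\Omega\tau u_n=J_n1_\Omega u_n+1_\Omega\otimes u_n(g)+O(1/n),
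\]
where $J_n$ is left or right multiplication by $\Psi_n(g)$. This is a unitary operator on the second tensor factor.

For a bounded operator $A$ on $L^2(G)$ write $A'=1_\Omega A1_\Omega$. Expanding the inner product gives
\[
\omega(\tau^*A'\tau)-\omega(A')=\langle A\zeta,1_\Omega\rangle+\langle A1_\Omega,\zeta\rangle+\langle A1_\Omega,1_\Omega\rangle\lim_n\fro{u_n(g)}^2 .
\]
Here $\zeta\in L^2(G)$ is the weak limit of the scalar functions $x\mapsto1_\Omega(x)\langle J_nu_n(x),u_n(g)\rangle$. The right side is a normal functional of $A$. Therefore $A\mapsto\omega_s(\tau^*A'\tau)-\omega_s(A')$ is normal. It vanishes on compact operators, so
\begin{equation}\label{eq:inv}
\omega_s(\tau^*A'\tau)=\omega_s(A').
\end{equation}

\medskip\noindent\emph{Step 4: an invariant measure on directions.}
Let $\Sigma$ be the sphere of rays in $\g^*$. Left translations identify the cosphere bundle of $\Omega$ with $\Omega\times\Sigma$. Let $\mathcal A$ be the set of classical pseudodifferential operators of order zero whose kernels have compact support in $\Omega\times\Omega$. We use the following standard facts \cite[Section 18.1]{Hormander}. The set $\mathcal A$ is a $*$-algebra of bounded operators. The principal symbol is a $*$-homomorphism from $\mathcal A$ onto $C_c^\infty(\Omega\times\Sigma)$, and its kernel consists of compact operators. A change of variables acts on principal symbols by its cotangent lift.

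It follows that $\omega_s$ induces a linear functional $\mu$ on $C_c^\infty(\Omega\times\Sigma)$ with $\mu(|\sigma|^2)\ge0$. Given $\sigma\ge0$, choose a real $\chi\in C_c^\infty(\Omega)$ that equals one on the projection of the support of $\sigma$. For $t>0$ we have $\sigma+t\chi^2=(\chi\sqrt{\sigma+t})^2$. Letting $t\to0$ gives $\mu(\sigma)\ge0$. So $\mu$ is a positive Radon measure. It is nonzero by Step 2, since $\mu(\chi)\ge\omega_s(1_K)$ whenever $\chi\ge1_K$.

Left and right translation by $g$ lift to the maps
\[
(x,\xi)\mapsto(gx,\xi),\qquad(x,\xi)\mapsto(xg,\xi\circ\Ad_g).
\]
By \eqref{eq:inv}, both preserve $\mu$ over any given compact subset of $\Omega$, once $g$ is close enough to $e$. For $b\in C^\infty(\Sigma)$, the first invariance shows that the distribution $\phi\mapsto\mu(\phi\otimes b)$ is annihilated by all right-invariant vector fields. Since $\Omega$ is connected, this distribution is a multiple of Haar measure. Thus $\mu=dx\otimes\nu$ for a nonzero finite measure $\nu$ on $\Sigma$. The second invariance shows that $\nu$ is preserved by $\xi\mapsto\xi\circ\Ad_g$ for $g$ near $e$, and hence for all $g\in G$.

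\medskip\noindent\emph{Step 5: there is no such measure.}
Suppose $\ad_H$ is diagonalizable over $\R$. Under iteration of $\xi\mapsto\xi\circ e^{\ad_H}$, every ray converges to a ray of eigenvectors of $\xi\mapsto\xi\circ\ad_H$. By Poincar\'e recurrence, $\nu$ is carried by these rays. Such elements $H$ span $\g$, by the ideal argument of Step 1. Applying this to a basis of them, we find $\xi\ne0$ and a linear form $\alpha$ with $\xi\circ\ad_X=\alpha(X)\xi$ for all $X\in\g$. The form $\alpha$ vanishes on $[\g,\g]=\g$. Then $\xi$ also vanishes on $[\g,\g]=\g$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By (G1) there is a homomorphism $\iota$ from the universal cover of $\mathrm{SL}(2,\R)$ to $G$ with injective differential. Give the cover the pulled back inner product, so that $\iota$ is $1$-Lipschitz. The image of $\iota$ is unbounded, since its adjoint image is unbounded. Choose $g$ with $|\iota(g)|=1$, and let $R_0=|g|$. For $R\ge R_0$, Theorem~\ref{thm:rigid} applied to $\Psi\circ\iota$ at radius $R_0$ gives
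\[
\sep_{r,R}(\Psi)\le\fro{\Psi(\iota(g))-\Psi(e)}\le C\,\df_R(\Psi).
\]
So there is no $\varepsilon$-compactification with $\varepsilon<1/C$.
\end{proof}

\subsection{The case of exponential growth}

We first replace the restriction of $\Psi$ to a one-parameter subgroup by a true representation.

\begin{lemma}\label{lem:line}
Let $\delta>0$, and let $f\colon[-2,2]\to\U(N)$ be Borel with $\fro{f(s+t)-f(s)f(t)}\le\delta$ for $|s|,|t|\le1$. There is a Hermitian $N\times N$ matrix $H$ with $\fro{f(t)-e^{itH}}\le C\delta$ for $|t|\le1$, where $C$ is absolute.
\end{lemma}

The proof is in Appendix~\ref{app:line}. The eigenvalues of $H$ are the frequencies of $f$, and the next proof counts them.

\begin{theorem}\label{thm:log}
Let $G$ have exponential growth. There are $g_0\in G$ with $|g_0|=1$ and constants $R_0,C$ such that for every $R\ge R_0$, every $N$ and every Borel map $\Psi\colon B_{2R}\to\U(N)$,
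\[
\fro{\Psi(g_0)-I}\le C\Big(1+\frac{\log N}{R}\Big)^{1/2}\df_R(\Psi).
\]
\end{theorem}

\begin{proof}
By (G2) there is $X\in\g$ such that the largest real part of an eigenvalue of $\ad_X$ is $1$. Let $W=Y_1+iY_2$ be an eigenvector with eigenvalue $1+i\beta$, taken real if $\beta=0$. Since $2$ is not an eigenvalue, $[W,\overline W]=0$. Thus $[Y_1,Y_2]=0$.

The curve $\Ad_{\exp tY_1}X=X-t(Y_1-\beta Y_2)$ is unbounded, so $\exp tY_1$ is unbounded. We rescale $W$ so that $g_0=\exp Y_1$ has $|g_0|=1$. For $a\ge0$,
\[
\Ad_{\exp(-aX)}Y_1=\alpha_1(a)Y_1+\alpha_2(a)Y_2,\qquad\alpha_1(a)=e^{-a}\cos\beta a,\quad\alpha_2(a)=e^{-a}\sin\beta a .
\]

Let $R_0\ge|X|+|Y_1|+|Y_2|$, and take any $\delta>\df_R(\Psi)$. By Lemma~\ref{lem:line}, $\Psi(\exp tY_j)=e^{itH_j}+O(\delta)$ for $j=1,2$ and $|t|\le1$. Put $U_a=\Psi(\exp(-aX))$. From \eqref{eq:conj} we obtain
\begin{equation}\label{eq:dilate}
U_ae^{itH_1}U_a^*=e^{it\alpha_1(a)H_1}e^{it\alpha_2(a)H_2}+O(\delta),\qquad0\le t\le1,\quad0\le a\le R/|X|.
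\end{equation}
Let $p_1,\dots,p_N$ be the eigenvalues of $H_1$, with orthonormal eigenvectors $w_1,\dots,w_N$. Let $q_1,\dots,q_N$ be the eigenvalues of $H_2$. Write $\kappa(s)=\#\{j:|p_j|>s\}$.

\medskip\noindent\emph{Step 1: high frequencies.}
Call $a\in[0,1]$ \emph{resonant} for the index $l$ if
\[
|p_l-\alpha_1(a)p_j-\alpha_2(a)q_k|\le4N^2\qquad\text{for some }j,k.
\]
Write $E(t)=e^{it\alpha_1(a)H_1}e^{it\alpha_2(a)H_2}$. The function $\langle E(t)U_aw_l,U_aw_l\rangle$ is a sum of $N^2$ exponentials with frequencies $\alpha_1(a)p_j+\alpha_2(a)q_k$ and coefficients of modulus at most one. If $a$ is not resonant for $l$, its integral against $e^{-itp_l}$ over $[0,1]$ has modulus at most $N^2\cdot2/(4N^2)=1/2$. Hence
\[
\int_0^1\big\|(e^{itp_l}-E(t))U_aw_l\big\|^2dt\ge1 .
\]
By \eqref{eq:dilate}, the sum of these integrals over all $l$ is at most $C\delta^2$. So each $a$ is resonant for all but $C\delta^2$ indices.

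We now use the Tur\'an--Nazarov inequality \cite{Nazarov}. It states that if $F$ is a linear combination of at most three exponentials $e^{za}$, $z\in\C$, with $|\operatorname{Re}z|\le1$, and $D\subset[0,1]$ has positive measure, then $\sup_{[0,1]}|F|\le C|D|^{-2}\sup_D|F|$. Apply it to $F=p_l-\alpha_1p_j-\alpha_2q_k$. The constant function is not in the span of $\alpha_1$ and $\alpha_2$, so $\sup_{[0,1]}|F|\ge c|p_l|$. Therefore $|F|\le4N^2$ on a set of measure at most $CN|p_l|^{-1/2}$.

Summing over $j,k$, the resonant set for $l$ has measure at most $CN^3|p_l|^{-1/2}$. This is at most $1/2$ when $|p_l|>s_0:=C_1N^6$, for a suitable $C_1\ge1$. Integrating the number of non-resonant indices over $a\in[0,1]$ gives
\begin{equation}\label{eq:high}
\kappa(s_0)\le C\delta^2 .
\end{equation}

\medskip\noindent\emph{Step 2: intermediate frequencies.}
If $R_0$ is large, we can fix $a\ge2$ with $R/(2|X|)\le a\le R/|X|$ and $\beta a\in2\pi\mathbb Z$. Then \eqref{eq:dilate} reads $U_ae^{itH_1}=e^{ite^{-a}H_1}U_a+O(\delta)$. The weights $b_{jk}=|\langle U_aw_j,w_k\rangle|^2$ form a doubly stochastic matrix. Put $\theta(p)=\min(1,|p|)$. Since $\int_0^1|e^{itp}-1|^2dt\ge c\,\theta(p)^2$, taking matrix entries and integrating over $t$ gives
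\begin{equation}\label{eq:transport}
\sum_{j,k}b_{jk}\,\theta(p_j-e^{-a}p_k)^2\le C\delta^2 .
\end{equation}
Let $s\ge1$. The pairs with $|p_j|>s$ and $|p_k|\le e^as/2$ have total weight at least $\kappa(s)-\kappa(e^as/2)$. For each of them, $\theta(p_j-e^{-a}p_k)\ge1/2$. As $e^a/2\ge e^{a/2}$, we conclude that
\[
\kappa(s)\le\kappa(e^{a/2}s)+C\delta^2 .
\]
Iterating this $\lceil2a^{-1}\log s_0\rceil$ times and using \eqref{eq:high} gives $\kappa(1)\le C\delta^2(1+R^{-1}\log N)$.

\medskip\noindent\emph{Step 3: low frequencies.}
Let $\Theta^2=\sum_j\theta(p_j)^2$. We have $|\theta(p)-\theta(q)|\le\theta(p-q)$. So \eqref{eq:transport} and the triangle inequality in $\ell^2$ with weights $b_{jk}$ give
\[
\Theta\le\Big(\sum_k\theta(e^{-a}p_k)^2\Big)^{1/2}+C\delta\le e^{-a}\Theta+\sqrt{\kappa(1)}+C\delta .
\]
Hence $\Theta\le C\delta(1+R^{-1}\log N)^{1/2}$. Finally, $\fro{\Psi(g_0)-I}\le2\Theta+C\delta$, and we let $\delta$ decrease to $\df_R(\Psi)$.
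\end{proof}

For an $\varepsilon$-compactification, $\df_R(\Psi)\le\varepsilon\sep_{r,R}(\Psi)$ and $0<\sep_{r,R}(\Psi)\le\fro{\Psi(g_0)-\Psi(e)}$. Theorem~\ref{thm:log} therefore gives $1\le C\varepsilon^2(1+R^{-1}\log N)$. For small $\varepsilon$ this forces $\log N\ge cR/\varepsilon^2$, which completes the proof of Theorem~\ref{thm:main}.

\section{Application of the trichotomy to synchronization}\label{sec:sync}

We now show that a compactification suffices for approximate recovery, and that the obstructions above apply also to reductions that are consistent only on average.

\subsection{Synchronization: recovery from a compact solver}

Let $w_{ij}=w_{ji}\ge0$ be edge weights on a connected graph, with $\sum_{i,j}w_{ij}=1$, and put $\pi_i=\sum_jw_{ij}$. Let $\gamma\in(0,2]$ be the spectral gap of the normalized Laplacian. For vectors $f_i$ in any Hilbert space,
\begin{equation}\label{eq:poincare}
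\gamma\sum_{i,j}\pi_i\pi_j\|f_i-f_j\|^2\le\sum_{i,j}w_{ij}\|f_i-f_j\|^2 .
\end{equation}
Algorithm~\ref{alg} is the scheme of \cite{OSS}, with the global alignment fixed by a random root.

\begin{algorithm}[ht]
\caption{Synchronization via a general compactification}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Measurements $g_{ij}\in B_{2R}$, weights $w_{ij}$, and an $\varepsilon$-compactification $\Psi$ with separation $s$.
\STATE Find $Q_1,\dots,Q_n\in\U(N)$ that minimize $\sum w_{ij}\fro{Q_iQ_j^*-\Psi(g_{ij})}^2$ up to a factor $\alpha\ge1$.
\STATE Draw a root $j$ with probability $\pi_j$.
\STATE For each $i$, pick $\hat g_i\in B_R$ with $\fro{\Psi(\hat g_i)-Q_iQ_j^*}<s/2$. If there is none, put $\hat g_i=e$.
\RETURN $\hat g_1,\dots,\hat g_n$.
\end{algorithmic}
\end{algorithm}

\begin{prop}
Suppose that $g_1,\dots,g_n\in B_{R/2}$, and define the noise level $\sigma$ by $\sigma^2s^2=\sum w_{ij}\fro{\Psi(g_{ij})-\Psi(g_ig_j^{-1})}^2$. If $i$ is drawn from $\pi$ independently of the root $j$, then
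\[
\mathbb P\big(d(\hat g_i,g_ig_j^{-1})\ge r\big)\le48\,\alpha\,(\varepsilon+\sigma)^2/\gamma .
\]
\end{prop}

\begin{proof}
Put $P_i=\Psi(g_i)$. Then $\fro{P_iP_j^*-\Psi(g_ig_j^{-1})}\le\varepsilon s$, so the assignment $(P_i)$ has cost at most $(\varepsilon+\sigma)^2s^2$. By the triangle inequality,
\[
\sum w_{ij}\fro{Q_iQ_j^*-P_iP_j^*}^2\le4\alpha(\varepsilon+\sigma)^2s^2 .
\]
Since $\fro{Q_iQ_j^*-P_iP_j^*}=\fro{P_i^*Q_i-P_j^*Q_j}$, we may apply \eqref{eq:poincare} to $f_i=P_i^*Q_i$. This gives
\[
\sum\pi_i\pi_j\fro{Q_iQ_j^*-\Psi(g_ig_j^{-1})}^2\le\big(2\sqrt{\alpha/\gamma}\,(\varepsilon+\sigma)+\varepsilon\big)^2s^2\le12\alpha(\varepsilon+\sigma)^2s^2/\gamma .
\]
Whenever the norm on the left is below $s/2$, the definition of $s$ gives $d(\hat g_i,g_ig_j^{-1})<r$. Markov's inequality finishes the proof.
\end{proof}

For example, suppose that edges of total weight $p$ are corrupted arbitrarily and the others are exact. The maps of Proposition~\ref{prop:upper} have $s^2\ge N/2$, so $\sigma^2\le8p$. Over any amenable connected Lie group, the algorithm then misplaces an expected fraction $O(\alpha(\varepsilon^2+p)/\gamma)$ of the vertices, measured by $\pi$.

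\subsection{Notes on reductions that are consistent on average}

A reduction need not be designed as an approximate homomorphism. One might ask only that noiseless data be encoded as a nearly consistent compact problem, on average over the unknowns. To model this, let $\Psi\colon B_{2R}\to\U(N)$ be any Borel encoding of measurements. Let $Q\colon B_R\to\U(N)$ be any Borel assignment of compact solutions to unknowns. For independent uniform $x,y\in B_R$, define the residual $\eta$ by
\[
\eta^2=\mathbb E\fro{\Psi(xy^{-1})-Q(x)Q(y)^*}^2 .
\]
A self-correction argument in the spirit of \cite{BLR} extracts an approximate homomorphism from $Q$. In this subsection constants may depend on $R$.

\begin{prop}\label{prop:correct}
There is a Borel map $\Phi\colon B_{R/3}\to\U(N)$ with $\df_{R/6}(\Phi)\le C\eta$ and
\[
\int_{B_{R/3}}\fro{Q(gx)-\Phi(g)Q(x)}^2dx\le C\eta^2\qquad\text{for every }g\in B_{R/3}.
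\]
\end{prop}

\begin{proof}
Fix $g\in B_{R/3}$, and let $x,h$ be independent and uniform in $B_{R/3}$. The pairs $(gx,hx)$ and $(x,hx)$ have densities on $B_R\times B_R$ that are bounded independently of $g$. So, up to errors of root mean square $C\eta$,
\[
Q(gx)Q(hx)^*\approx\Psi(gh^{-1}),\qquad Q(x)Q(hx)^*\approx\Psi(h^{-1}),
\]
and therefore $Q(gx)Q(x)^*\approx\Psi(gh^{-1})\Psi(h^{-1})^*$. Fixing a suitable $h$, we see that $Q(gx)Q(x)^*$ is within $C\eta$ of a constant unitary matrix in root mean square. A best such constant is a polar factor of $\mathbb E_xQ(gx)Q(x)^*$. We take it as $\Phi(g)$, chosen as a Borel function of $g$. This proves the displayed bound.

For $g,h\in B_{R/6}$, three uses of that bound give
\[
\Phi(gh)Q(x)\approx Q(ghx)\approx\Phi(g)Q(hx)\approx\Phi(g)\Phi(h)Q(x)
\]
in $L^2(B_{R/6})$. Since $Q(x)$ is unitary, the defect is at most $C\eta$.
\end{proof}

Applying Theorems~\ref{thm:rigid} and \ref{thm:log} to $\Phi$ gives the following.

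\begin{corollary}
If $\g$ is semisimple without compact factors, then
\[
\int_{B_{R/3}}\fro{Q(gx)-Q(x)}^2dx\le C\eta^2\qquad\text{for every }g\in B_{R/6}.
\]
If $G$ has exponential growth and $R\ge6R_0$, the same holds for $g=g_0$ with $C\eta^2\log(2N)$ on the right.
\end{corollary}

Thus, over the homography group $\mathrm{SL}(3,\R)$, the residual on \emph{noiseless} data is at least a fixed fraction of the variation of the solution near the identity. This is true for every encoding and in every dimension.

\section{Conclusion}

Compactification in the Frobenius norm is possible exactly for the amenable connected Lie groups, and it is possible in polynomial dimension exactly for those of polynomial growth. Between these two classes the logarithm of the optimal dimension has order $R/\varepsilon^2$.

Some questions remain open. We do not know the optimal exponent in the polynomial case, or which groups can be compactified in bounded dimension. Proposition~\ref{prop:heis} shows that the latter is not decided by growth alone. The constant in Theorem~\ref{thm:rigid} comes from a compactness argument, and an explicit value would be useful. Finally, the maps of Proposition~\ref{prop:upper} tolerate outliers but can be sensitive to small dense noise, and we have not studied their practical cost.

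\begin{thebibliography}{99}\small
\bibitem{AY} H. Araki and S. Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81, 1981.
\bibitem{Bekka} M. E. B. Bekka. Amenable unitary representations of locally compact groups. \emph{Invent. Math.} 100, 1990.
\bibitem{BLR} M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.} 47, 1993.
\bibitem{BB} L. Bowen and P. Burton. Locally compact sofic groups. arXiv:2106.09118.
\bibitem{BOT} M. Burger, N. Ozawa and A. Thom. On Ulam stability. arXiv:1010.0565.
\bibitem{Connes} A. Connes. Classification of injective factors. \emph{Ann. of Math.} 104, 1976.
\bibitem{CGM} A. Connes, M. Gromov and H. Moscovici. Conjecture de Novikov et fibr\'es presque plats. \emph{C. R. Acad. Sci. Paris} 310, 1990.
\bibitem{DOT} M. De Chiffre, N. Ozawa and A. Thom. Operator algebraic approach to inverse and stability theorems for amenable groups. arXiv:1706.04544.
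\bibitem{DM} S. Douglas and N. Mghirbi. Amenable groups with nearly exponential sofic profile, and quantum channels that need nearly linear memory. arXiv:2610.04271.
\bibitem{Furstenberg} H. Furstenberg. A note on Borel's density theorem. \emph{Proc. Amer. Math. Soc.} 55, 1976.
\bibitem{Gerard} P. G\'erard. Microlocal defect measures. \emph{Comm. Partial Differential Equations} 16, 1991.
\bibitem{GH} W. T. Gowers and O. Hatami. Inverse and stability theorems for approximate representations of finite groups. arXiv:1510.04085.
\bibitem{Guivarch} Y. Guivarc'h. Croissance polynomiale et p\'eriodes des fonctions harmoniques. \emph{Bull. Soc. Math. France} 101, 1973.
\bibitem{FAST} S. Holmes, Y. Luo, F. Taxpulat, D. M. Rosen and F. Dellaert. FAST-Sync: fast group synchronization for any matrix Lie group. arXiv:2609.38594.
\bibitem{Hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.
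\bibitem{Jenkins} J. W. Jenkins. Growth of connected locally compact groups. \emph{J. Funct. Anal.} 12, 1973.
\bibitem{Kazhdan} D. Kazhdan. On $\varepsilon$-representations. \emph{Israel J. Math.} 43, 1982.
\bibitem{Nazarov} F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.} 5, 1994.
\bibitem{vNW} J. von Neumann and E. P. Wigner. Minimally almost periodic groups. \emph{Ann. of Math.} 41, 1940.
\bibitem{OSS} O. \"Ozye\c{s}il, N. Sharon and A. Singer. Synchronization over Cartan motion groups via contraction. arXiv:1612.00059.
\bibitem{Paterson} A. L. T. Paterson. \emph{Amenability}. Amer. Math. Soc., 1988.
\bibitem{PT} J. Peterson and A. Thom. Character rigidity for special linear groups. arXiv:1303.4007.
\bibitem{SESync} D. M. Rosen, L. Carlone, A. S. Bandeira and J. J. Leonard. SE-Sync: a certifiably correct algorithm for synchronization over the special Euclidean group. \emph{Int. J. Robot. Res.} 38, 2019.
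\bibitem{SvN} I. E. Segal and J. von Neumann. A theorem on unitary representations of semisimple Lie groups. \emph{Ann. of Math.} 52, 1950.
\bibitem{Shtern} A. I. Shtern. Kazhdan--Milman problem for semisimple compact Lie groups. \emph{Russian Math. Surveys} 62, 2007.
\bibitem{Singer} A. Singer. Angular synchronization by eigenvectors and semidefinite programming. \emph{Appl. Comput. Harmon. Anal.} 30, 2011.
\bibitem{Slofstra} W. Slofstra. A group with at least subexponential hyperlinear profile. arXiv:1806.05267.
\bibitem{SV} W. Slofstra and T. Vidick. Entanglement in non-local games and the hyperlinear profile of groups. arXiv:1711.10676.
\bibitem{Tartar} L. Tartar. H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. \emph{Proc. Roy. Soc. Edinburgh A} 115, 1990.
\bibitem{Tessera} R. Tessera. Asymptotic isoperimetry on groups and uniform embeddings into Banach spaces. \emph{Comment. Math. Helv.} 86, 2011. Numbering as in arXiv:math/0603138.
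\bibitem{ZZS} J. Zhao, L. Zhu and A. M.-C. So. Dual quaternion SE(3) synchronization with recovery guarantees. arXiv:2602.00324.
\end{thebibliography}

\appendix
\section{Complementary proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:line}}\label{app:line}

\begin{proof}
We begin with a dilation of the type used in \cite{GH,DOT}. Let $\mathcal H$ be the space of functions $\xi\colon\R\to\C^N$ with $\xi(s+1)=f(1)\xi(s)$, with the norm of $L^2[0,1]$. Translation by $t$ is a unitary group $e^{itD}$ on $\mathcal H$. Its generator has an orthonormal eigenbasis $s\mapsto e^{i(\vartheta+2\pi k)s}w$, where $k\in\mathbb Z$ and $f(1)w=e^{i\vartheta}w$.

Define an isometry $V\colon\C^N\to\mathcal H$ by $(Vw)(s)=f(s)w$ for $0\le s<1$. For $0\le t\le1$, the value $(e^{itD}Vw)(s)$ is either $f(s+t)w$ or $f(1)f(s+t-1)w$. Both matrices are within $2\delta$ of $f(s)f(t)$. Hence
\begin{equation}\label{eq:dil}
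e^{itD}V=Vf(t)+O(\delta),\qquad0\le t\le1 .
\end{equation}
By \eqref{eq:polar}, we may move $V$ by $O(\delta)$ so that its range lies in the span of finitely many eigenvectors of $D$. We thus assume that $\mathcal H$ is finite dimensional.

Let $\Pi=VV^*$, $\Pi_t=e^{itD}\Pi e^{-itD}$ and $A=\int_0^1\Pi_t\,dt$. By \eqref{eq:dil}, $A=\Pi+O(\delta)$ and $i[D,A]=\Pi_1-\Pi=O(\delta)$. Put $W=\varphi(A)$, where $\varphi(x)=(2x-1)_+$. For Hermitian $A,B$ and any matrix $Z$, comparing entries in eigenbases gives
\[
\fro{\varphi(A)Z-Z\varphi(B)}\le2\fro{AZ-ZB}.
\]
Therefore $W=\Pi+O(\delta)$ and $[D,W]=O(\delta)$.

Let $Q$ be the spectral projection of $A$ for $(1/2,1]$. It is a nearest projection to $A$ in the Frobenius norm, so $Q=\Pi+O(\delta)$. Put $K=QDQ$. Since $W=WQ$, we have $DW-WK=[D,W]Q=O(\delta)$. Integrating gives $e^{itD}W=We^{itK}+O(\delta)$ for $0\le t\le1$. As $WV=V+O(\delta)$, it follows from \eqref{eq:dil} that
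\[
f(t)=V^*e^{itK}V+O(\delta),\qquad0\le t\le1.
\]

It remains to correct the dimension. We have $|\rank Q-N|\le\fro{Q-\Pi}^2\le C\delta^2$. Remove eigenvectors of $K$ from the range of $Q$, or add vectors from $\ker Q\subset\ker K$, to obtain a projection $Q'$ of rank $N$ that commutes with $K$. Then $\fro{Q'-Q}^2=|\rank Q-N|$, so $Q'=\Pi+O(\delta)$. By \eqref{eq:polar} there is an isometry $J=V+O(\delta)$ onto the range of $Q'$. For $H=J^*KJ$ we get $e^{itH}=J^*e^{itK}J=f(t)+O(\delta)$ on $[0,1]$. Negative $t$ follow from $f(-t)=f(t)^*+O(\delta)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:heis}}\label{app:heis}

\begin{proof}
Take a basis $X_1,Y_1,X_2,Y_2,Z$ of $\g$ with $[X_1,Y_1]=[X_2,Y_2]=Z$ and all other pairs commuting. Scale it so that $|\exp Z|=1$, and let $R\ge|Z|+3$. We show that there is a constant $\delta_0>0$ such that
\begin{equation}\label{eq:heis}
\delta=\df_R(\Psi)\le\delta_0\qquad\text{implies}\qquad\Psi(\exp Z)=I+O(\delta).
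\end{equation}
For small $\varepsilon$, an $\varepsilon$-compactification must then have $\delta_0<\delta\le2\varepsilon\sqrt N$, which is the claim. We linearize $\Psi$ by the usual construction of an almost flat bundle, cf.\ \cite{CGM}.

Fix a real unit vector $\phi\in C_c^\infty(G)$ supported in the interior of $B_1$, and put $\phi_x=L_x\phi$. For $|x|<|Z|+1$ define an isometry $V_x\colon\C^N\to L^2(G;\C^N)$ by
\[
(V_xw)(y)=\phi_x(y)\Psi(y)^*w,
\]
and let $\Pi_x=V_xV_x^*$. Since $\phi$ is real, any first derivatives $\partial,\partial'$ in $x$ satisfy
\begin{equation}\label{eq:flat}
V^*\partial V=0,\qquad(\partial V)^*\partial'V=(\partial'V)^*\partial V .
\end{equation}

Let $A_x$ be the Hermitian part of the operator with kernel $\phi_x(y)\Psi(y^{-1}y')\phi_x(y')$. Then $A_x=L_xA_eL_x^*$. The difference $A_x-\Pi_x$ and its first derivatives are $O(\delta)$, and the first derivatives of $\Pi_x$ have operator norm at most $C$. For small $\delta_0$, the spectral projection
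\[
Q_x=\frac1{2\pi i}\oint_{|z-1|=1/2}(z-A_x)^{-1}dz
\]
is smooth in $x$ and has rank $N$. By the resolvent identity, $Q_x-\Pi_x$ and its first derivatives are $O(\delta)$.

Write $Q=Q_e$. Since $L_xQ=Q_xL_x$, the projection $Q$ preserves smooth vectors of $L$. Its range is finite dimensional, so by density it consists of smooth vectors. Let $D_X$ be the generator of $L_{\exp tX}$, and let $\pi(X)=QD_XQ$, which is skew-Hermitian. At $x=e$ we have $\partial_XQ=[D_X,Q]$, and hence
\[
[\pi(X),\pi(Y)]-\pi([X,Y])=Q[\partial_XQ,\partial_YQ]Q .
\]
With $\Pi$ in place of $Q$, the right side vanishes by \eqref{eq:flat}. So it is $O(\delta)$ for basis elements $X,Y$.

By the Jacobi identity, any four matrices satisfy
\[
\tr\big([a,b][c,d]-[a,c][b,d]+[a,d][b,c]\big)=0 .
\]
Applied to $\pi(X_1),\pi(Y_1),\pi(X_2),\pi(Y_2)$, this gives $\fro{\pi(Z)}^2\le C\delta\fro{\pi(Z)}+C\delta^2$. Thus $\pi(Z)=O(\delta)$.

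Finally, write a subscript $t$ for $x=\exp tZ$, and let $F(t)=V_t^*L_tQ$. From $D_ZQ=\pi(Z)+(\partial_ZQ)Q$ we get
\[
F'(t)=\dot V_t^*Q_tL_t+V_t^*\dot Q_tQ_tL_t+V_t^*L_t\pi(Z).
\]
The first two terms vanish when $Q_t$ is replaced by $\Pi_t$, again by \eqref{eq:flat}. Hence $F(1)=F(0)+O(\delta)$. Now $F(0)V_0=I+O(\delta)$, while for $x=\exp Z$,
\[
F(1)V_0=\int\phi_x(y)^2\,\Psi(y)\Psi(x^{-1}y)^*\,dy+O(\delta)=\Psi(x)+O(\delta).
\]
This proves \eqref{eq:heis}.
\end{proof}

\end{document}
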